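# A note on Linear Bottleneck Networks at Large Step Sizes: Training Time Grows Linearly with Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near random initialization, a linear network with wide layers of width $m$ and a few narrow layers is close to a multilinear function of its weights. We ask what gradient descent does when the step size is too large for every minimum of this multilinear model. For one bottleneck and one training example, and on an explicit set of initializations, we find a sharp threshold. Below it, training takes $O(1)$ steps and stays in a ball of radius $O(1)$. In a range of step sizes above it, the loss stays bounded and still converges to zero, but this takes $\Theta(m)$ steps and moves the weights by $\Theta(\sqrt m)$. For the four-layer network we obtain the limiting loss curve in closed form. The same slowdown occurs with any number of width-one bottlenecks.

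## 1 Introduction

A wide neural network (WNN) is nearly linear in its weights in a ball of radius $O(1)$ around initialization [1, 2]. Zhu, Pandit and Belkin [3] showed that a linear bottleneck neural network (BNN) with $B-1$ narrow layers is instead nearly multilinear, of degree $B$. They left the optimization of such networks open.

When the step size exceeds the stability threshold of its linear model, a WNN can *catapult* [4]. The loss grows to order $m$ within $O(\log m)$ steps, linearity breaks down, and the network lands at a flatter minimum. This suggests the following question.

<p align="center"><i>How does a bottleneck network train when the step size is too large for its multilinear model?</i></p>

We show that the bottleneck replaces the catapult by a very slow drift. To reach a stable minimum, the network must lower the tangent kernels of its wide blocks by a constant. A step with loss of order one lowers them by order $1/m$. A WNN makes up for this with a loss spike of height $m$. In a BNN the multilinear model keeps the loss bounded, so order $m$ steps are needed.

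### 1.1 Main contributions

1. For one bottleneck of any fixed width, between blocks of any fixed depths, the number of steps with non-negligible loss jumps from $O(1)$ to $\Omega(m)$ at an explicit step size $\eta_c$. We prove convergence and a matching upper bound in a range above $\eta_c$. For a width-one bottleneck this range extends to $1.598\,\eta_c$. See Theorem 1.
2. For hidden widths $[m,1,m]$, we compute the loss as a function of $t/m$. See Theorem 2.
3. We extend the $\Theta(m)$ law to any number of width-one bottlenecks. See Theorem 3.

**An example.** Take hidden widths $[m,1,m]$, as in Figure 1 of [3], with label $10$ and step size $0.06$. For large $m$, with probability above $0.998$, reducing the loss to $0.01$ takes about $2m$ steps. With hidden widths $[m,m,m]$ and the same step size, it takes about $16$ steps.

### 1.2 Background and related works

Littwin et al. [5] showed that an infinitely wide linear network with a bottleneck trains like a finite two-layer linear network. Large steps on such finite models produce lasting oscillations [6, 7]. For the bilinear model, Liang and Montúfar [8] found the exact convergence region through a Lyapunov function. Moon [9] used the same geometry to describe the orbits above the threshold. We use both results. In these models the loss does not tend to zero above the threshold, so our theorems show that the limits $m\to\infty$ and $t\to\infty$ do not commute.

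Oscillations at the edge of stability are known to reduce sharpness [10, 11]. In low-dimensional models, the iterates follow a bifurcation diagram while this happens [12, 13, 14]. We borrow from Kreisler et al. [15] the idea of measuring sharpness after projecting along gradient lines. Our local analysis combines descent on sharpness with a period-doubling normal form, as do MacDonald et al. [16]. Their rates hold near a flattest minimum of a fixed model, where the sharpness is assumed strongly convex. Here the dimension grows, the sharpness gradient can be as small as $m^{-1/2}$, and we need estimates uniform in $m$. To our knowledge, the linear dependence of training time on width caused by a bottleneck is new.

## 2 Preliminaries

We use Euclidean norms for vectors and weights, and spectral norms for kernels and derivative tensors. We write $\rho=m^{-1/2}$ and always take $m$ sufficiently large. Positive constants $c,C$ do not depend on $m$ or on time. A statement holds *with high probability (w.h.p.) on an event* $\mathcal E$ if the probability that $\mathcal E$ occurs and the statement fails tends to zero as $m\to\infty$.

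### 2.1 Bottleneck networks

We use the networks of [3], with independent $\mathcal N(0,1)$ initial weights, a scalar output, and a fixed input $x\in\mathbb R^d$ with $\|x\|^2=d$. The first layer acts and trains only through $W_1^{(1)}x/\sqrt d$, so we may take $d=1$ and $x=1$.

**Definition 1 (BNN).** Block $b\in\{1,\dots,B\}$ has depth $L_b\ge2$, hidden widths $m$, and product
$$f_b=m^{-(L_b-1)/2}\,W_b^{(L_b)}\cdots W_b^{(1)}.$$
The network is $g(\mathcal W)=q(\mathbf f)$, where $\mathbf f=(f_1,\dots,f_B)$. We consider two architectures.

- **(I)** One bottleneck of fixed width $r$. Here $B=2$, $f_1,f_2\in\mathbb R^r$, and $q(\mathbf f)=\langle f_1,f_2\rangle/\sqrt r$.
- **(II)** $B-1\ge1$ bottlenecks of width one. Here $f_b\in\mathbb R$ and $q(\mathbf f)=f_1\cdots f_B$.

Let $J=D\mathbf f$. The kernel $\mathbf\Theta=JJ^\top$ is block diagonal, with blocks $\Theta_b$. Let $\mathcal R_K$ be the convex set on which every weight matrix has spectral norm at most $K\sqrt m$. Differentiating the products gives
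$$\|D^j\mathbf f\|\le C_K\,\rho^{\,j-1}\quad\text{on }\mathcal R_K,\qquad j\ge1. \tag{1}$$
In particular, $\mathbf\Theta$ is $C\rho$-Lipschitz on $\mathcal R_K$.

We call $\mathcal W$ *regular* if $\mathcal W\in\mathcal R_3$ and $\Theta_b=L_bI+o(1)$ for all $b$. The initialization is regular w.h.p., and its value of $\mathbf f$ converges in law to a standard Gaussian vector. These standard facts follow from the Gaussian operator norm bound and the law of large numbers, applied layer by layer.

### 2.2 Gradient descent

Fix a label $y>0$ and a step size $\eta>0$. We run $\mathcal W_{t+1}=\mathcal W_t-\eta\nabla\mathcal L(\mathcal W_t)$, where $\mathcal L=\frac12e^2$ and $e=g-y$. We measure training time by
$$N_\varepsilon=\#\{t:|e_t|>\varepsilon\}.$$
Almost surely $e_t\ne0$ for all $t$, because $e_t$ is a polynomial in $\mathcal W_0$ that equals $-y$ at the origin.

Put $\Lambda=\|\nabla g\|^2=\nabla q^\top\mathbf\Theta\nabla q$. At a global minimum this is the sharpness, the top eigenvalue of $\nabla^2\mathcal L$. Put $\xi_t=\eta e_t\nabla q(\mathbf f_t)$. When $\mathcal W_t\in\mathcal R_K$ and $\mathbf f_t$ is bounded, (1) gives
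$$\mathcal W_{t+1}-\mathcal W_t=-J_t^\top\xi_t,\qquad \mathbf f_{t+1}-\mathbf f_t=-\mathbf\Theta_t\xi_t+O(\rho e_t^2),\qquad e_{t+1}=e_t\big(1-\eta\Lambda_t+O(e_t)\big). \tag{2}$$

**Definition 2 (Critical step size).** We set $\mu=\eta/\eta_c$, where
$$\eta_c=\frac1y\sqrt{\frac r{L_1L_2}}\ \text{ in case (I)},\qquad \eta_c=\frac{2}{B\,y^{2-2/B}(L_1\cdots L_B)^{1/B}}\ \text{ in case (II)}.$$

For positive $\vartheta=(\vartheta_1,\dots,\vartheta_B)$, let $\Lambda_\vartheta(\mathbf f)=\sum_b\vartheta_b\|\nabla_{f_b}q\|^2$. The AM–GM inequality gives
$$\eta\Lambda_\vartheta(\mathbf f)\ge2\mu(\vartheta)\,|q(\mathbf f)/y|^{2-2/B},\qquad \mu(\vartheta):=\mu\prod_b(\vartheta_b/L_b)^{1/B}. \tag{3}$$
On $\{q=y\}$, the function $\Lambda_\vartheta$ has compact sublevel sets, and equality in (3) holds exactly on the set $\mathcal F_\vartheta$ of *balanced solutions*. These satisfy $f_1/\sqrt{\vartheta_1}=f_2/\sqrt{\vartheta_2}$ in case (I). In case (II), they have $f_b^2/\vartheta_b$ independent of $b$. Thus $\mu>1$ says that every minimum of the multilinear model is unstable.

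## 3 Linear network with one bottleneck

In case (I), define
$$z=(u,v)=\Big(\sqrt{\eta L_2/r}\,f_1,\ \sqrt{\eta L_1/r}\,f_2\Big),\qquad E=\langle u,v\rangle-\mu=\mu e/y.$$
For $0<\mu<2$, let $\mathcal E$ be the event that $z_0$ lies in the ellipsoid
$$\|u\|^2+\|v\|^2-\mu\langle u,v\rangle<4-\mu^2. \tag{4}$$
Its probability has a positive limit as $m\to\infty$. For fixed $\mu$, this limit tends to one as $y\to\infty$.

**Theorem 1 (Transition to slow training).**

(a) *If $\mu<1$, then on $\mathcal E$ both $\sum_t|e_t|$ and $\sup_t\|\mathcal W_t-\mathcal W_0\|$ are bounded in probability as $m\to\infty$.*

(b) *If $1<\mu<2$, there is $\varepsilon_0>0$ such that, w.h.p. on $\mathcal E$, $N_{\varepsilon_0}\ge cm$ and $|e_t|\le C$ for $t\le cm$.*

(c) *There is $\mu_*\in(1,2)$, depending on $y,r,L_1,L_2$, with the following property. If $1<\mu<\mu_*$, then w.h.p. on $\mathcal E$ the weights converge to a global minimum $\mathcal W_\infty$, and for all $\varepsilon\le\varepsilon_0$,*
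$$\sup_t|e_t|\le C,\qquad cm\le N_\varepsilon\le Cm/\varepsilon^2,\qquad c\sqrt m\le\|\mathcal W_\infty-\mathcal W_0\|\le C\sqrt m. \tag{5}$$

(d) *For $r=1$ one can take $\mu_*=\frac{3\sqrt3}2-1\approx1.598$. In this range, $\Lambda(\mathcal W_\infty)\to2/\eta$ in probability on $\mathcal E$.*

*Proof of Theorem 1.* If we replace $\Theta_b$ by $L_bI$ and drop the error in (2), the update of $z$ becomes the bilinear map
$$T_\mu(u,v)=(u-Ev,\ v-Eu).$$
Let $S=\frac12\|z\|^2$, and let $s$ be the larger root of $s^2-Ss+\mu E=0$:
$$s=\tfrac12\Big(S+\sqrt{(S-2\mu)^2+2\mu\|u-v\|^2}\Big).$$
This is the Lyapunov function of [8]. It is locally Lipschitz in $(z,\mu)$, it satisfies $s\ge\max(\mu,S-\mu)$, and the ellipsoid (4) is $\{s<2\}$. The gap $\Delta=s-\mu$ vanishes exactly when $u=v$ and $\|u\|^2\le2\mu$. On that set, the coordinate
$$p=\frac{\|u+v\|^2}{4(1+\mu)}\qquad\text{evolves by}\qquad \psi_\mu(p)=(1+\mu)^2p(1-p)^2 .$$
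The facts we need about the orbits of $T_\mu$ are in Lemmas 5 and 6 of Appendix E.

**Restarting.** For any fixed number of steps, (1) and (2) give $z_t=T_\mu^t(z_0)+o(1)$. During these steps the weights move by $O(1)$ and remain regular w.h.p.

Suppose almost every orbit of $T_\mu$ in (4) enters an open set $U$. Consider the points of (4) that have an iterate of order at most $j$ at distance more than $1/j$ from $U^c$. These open sets exhaust (4) up to a null set as $j\to\infty$, and the limiting law of $z_0$ has a density. So on $\mathcal E$, outside an event of arbitrarily small probability, $z_t$ enters $U$ within a bounded time. We may therefore restart the clock and assume that $\mathcal W_0$ is regular and $z_0\in U$.

**Part (a).** By Lemma 6(a), almost every orbit of $T_\mu$ converges to a point with $E=0$ and $\mu\le S<1$. At regular points, $\eta\Lambda=2S+o(1)$. Take $\beta>0$ small. Outside an event whose probability vanishes with $\beta$, we can restart with $2\beta\le\eta\Lambda_0\le2-2\beta$ and $|e_0|\le c\beta^2$, where $c$ is as small as we wish.

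By (2), $|e_{t+1}|\le(1-\beta)|e_t|$ while $\|\mathcal W_t-\mathcal W_0\|\le c'\beta$, for a suitable $c'>0$. The total movement during this time is at most $C\sum|e_t|\le Cc\beta<c'\beta$. Hence the contraction continues forever.

**Part (b).** We use two lemmas. The first shows that a run with bounded $\mathbf f$ must be slow.

**Lemma 1.** *In case (I) or (II), let $\mu>1$ and $K>0$. There is $\varepsilon_0>0$ such that the following holds for each sufficiently small $\sigma>0$. Let $\mathcal W_0$ be regular, and let $t_\sigma\le\infty$ be the first time that $\|\mathcal W_t-\mathcal W_0\|>\sigma\sqrt m$. If $\|\mathbf f_t\|\le K$ for $t<t_\sigma$, then $|e_t|>\varepsilon_0$ at $c\sigma m$ or more times $t<t_\sigma$. If $\|\mathbf f_t\|\le K$ for all $t$ and the weights converge to a global minimum $\mathcal W_\infty$, then $\|\mathcal W_\infty-\mathcal W_0\|\ge\sigma\sqrt m$.*

The second shows that the bilinear model keeps $\mathbf f$ bounded, even under errors that persist for arbitrarily many steps. In it, $E_t$ and $\Delta_t$ are computed from $(z_t,\mu_t)$.

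**Lemma 2.** *For each $\delta\in(0,\frac14)$ there is $\sigma'>0$ with the following property. Suppose $\Delta_0\le\delta$ and $1\le\mu_t\le2-4\delta$ for $t\le t_*$. If*
$$\|z_{t+1}-T_{\mu_t}(z_t)\|+|\mu_{t+1}-\mu_t|\le\sigma'|E_t|\qquad(t<t_*),$$
*then $\Delta_t\le3\delta$, and hence $\|z_t\|\le3$, for all $t\le t_*$.*

Take $\delta=(2-\mu)/4$ and $\mu_t\equiv\mu$. By Lemma 5(b), we may assume $\Delta_0<\delta$. Before time $t_\sigma$ we have $\Theta_b=L_bI+O(\sigma)$. So (2) gives $\|z_{t+1}-T_\mu(z_t)\|\le C\sigma|E_t|$ whenever $\|z_t\|\le3$. For small $\sigma$, Lemma 2 and induction keep $\|z_t\|\le3$ until $t_\sigma$. Lemma 1 now proves (b).

**Part (c).** Suppose $\vartheta\in[1/K,K]^B$ satisfies $\mu(\vartheta)=1$. We call $\mathcal W$ *$(K,\delta)$-critical* for $\vartheta$ if
$$\mathcal W\in\mathcal R_K,\qquad \|\Theta_b-\vartheta_bI\|\le\delta\ \text{ for all }b,\qquad \operatorname{dist}(\mathbf f,\mathcal F_\vartheta)\le\delta.$$

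**Lemma 3.** *In case (I) or (II), for each $K$ there are $\delta_0,C>0$, uniform in $\vartheta$ and in $\mu\in[1,2]$, with the following property. If $\mathcal W_0$ is $(K,\delta)$-critical with $\delta\le\delta_0$, then the weights converge to a global minimum, and*
$$\sup_t\|\mathbf f_t\|\le C,\qquad \sum_te_t^2\le Cm,\qquad \sup_t\|\mathcal W_t-\mathcal W_0\|\le C\sqrt m,\qquad |\eta\Lambda(\mathcal W_\infty)-2|\le C\sqrt\delta.$$

Take $\vartheta_b=L_b/\mu$, so that $\mathcal F_\vartheta=\{u=v,\ \|u\|^2=\mu\}$. Fix a small $\beta>0$. Limit sets of orbits are invariant, and $\psi_\mu$ is continuous in $\mu$. So for $\mu$ close to $1$, Lemma 6(b,c) shows that almost every orbit has a limit point with $\Delta=0$ and $|p-\frac12|<2\beta$.

If $\beta$ and $\mu-1$ are small enough, we can therefore restart at a $(K,\delta_0)$-critical point, with $K=\max(3,L_1,L_2)$. Lemma 3 gives convergence and the upper bounds in (5), since $N_\varepsilon\le\varepsilon^{-2}\sum e_t^2$. Lemma 1 gives the lower bounds.

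**Part (d).** For $r=1$ we can follow the kernels far from their initial values. The next lemma replaces each $\Theta_b$ by a nearby quantity that decreases at every step.

**Lemma 4.** *Let $r=1$ and $1<\mu<\sqrt3$, and let $\mathcal W_0$ be regular with $\mathbf f_0$ bounded. There are numbers $\kappa_{b,t}$ with the following property. Redefine*
$$z_t=\big(\sqrt{\eta\kappa_{2,t}}\,f_1(\mathcal W_t),\ \sqrt{\eta\kappa_{1,t}}\,f_2(\mathcal W_t)\big),\qquad \mu_t=\eta y\sqrt{\kappa_{1,t}\kappa_{2,t}}.$$
*As long as $\mu_t\ge1$ and $\|z_t\|\le3$, we have $\mathcal W_t\in\mathcal R_{14}$, $\|\mathcal W_t-\mathcal W_0\|\le C\sqrt m$, $\kappa_{b,t}\ge L_b/3$, $\Theta_b(\mathcal W_t)=\kappa_{b,t}+O(\rho)$, and*
$$\kappa_{b,t}-\kappa_{b,t+1}=\lambda_{b,t}\,\xi_{b,t}^2/m,\qquad c\le\lambda_{b,t}\le C.$$
*If $L_b=2$, then $\lambda_{b,t}=\kappa_{b,t}+O(\rho)$.*

In these variables $\mu_0=\mu+o(1)$ and $E_t=u_tv_t-\mu_t=\mu_te_t/y$. Lemma 4 and (2) give
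$$\|z_{t+1}-T_{\mu_t}(z_t)\|\le C\rho|E_t|,\qquad c\,E_t^2\|z_t\|^2\le m(\mu_t-\mu_{t+1})\le C\,E_t^2\|z_t\|^2. \tag{6}$$
Choose $\bar\mu\in(\mu,\frac{3\sqrt3}2-1)$, the interval $P$ of Lemma 6(b), and a small $\delta>0$. Restart with $\Delta_0<\delta$ and $p_0$ in the interior of $P$.

While $\mu_t\ge1$, Lemma 2 keeps $\Delta_t\le3\delta$. By compactness, $p_{t+1}-\psi_{\mu_t}(p_t)$ is then uniformly small for small $\delta$ and large $m$. Since $\psi_{\mu_t}$ maps $P$ into its interior, $p_t$ stays in $P$. In particular $\|z_t\|\ge c$, so (6) bounds the sum of $E_t^2$ over this period by $Cm$.

Suppose $\mu_t>1+\delta$ for all $t$. Then $e_t\to0$. But (2) and (3) would give $|e_{t+1}|\ge(1+\delta)|e_t|>0$ for all large $t$, a contradiction. So there is a first time at which $\mu_t\le1+\delta$.

For any fixed number of further steps, $\mu_t$ stays in $[1,1+\delta]$, and $p_t$ follows $\psi_1$ with an error that vanishes as $\delta\to0$ and $m\to\infty$. By Lemma 6(c), $p_t$ comes as close to $\frac12$ as we wish. Thus, given $\delta'\le\delta_0$, a small enough $\delta$ makes some iterate $(K,\delta')$-critical, with $\vartheta_b=\kappa_{b,t}/\mu_t$ and $K=14+L_1+L_2$.

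Apply Lemma 3 from that iterate, and Lemma 1 to the whole run. This proves (5). Since $\delta'$ is arbitrary, the final sharpness tends to $2/\eta$. ∎

**Remark 1.** In (c) and (d), the bound (1) holds along the whole run and $\mathbf f$ stays bounded. So in a ball of radius $O(1)$ around every iterate, the network is within $O(\rho)$ of a bilinear model. Training slowly changes which bilinear model this is.

**Remark 2.** At $\mu=\frac{3\sqrt3}2-1$, the map $\psi_\mu$ folds $[0,1]$ twice onto itself. Part (d) therefore reaches into the chaotic regime of the bilinear model.

### 3.1 The loss curve of the four-layer network

**Theorem 2 (Limiting loss curve).** *Let $r=1$, $L_1=L_2=2$, and $1<\mu=2\eta y<\sqrt5-1$. Define $\hat\mu(\tau)\in(1,\mu]$ by*
$$\Phi(\hat\mu(\tau))=\Phi(\mu)-\eta^2y^3\tau,\qquad \Phi(a)=\tfrac12a^2+a+\log(a-1).$$
*Fix $0<\tau_1<\tau_2$. Then w.h.p. on $\mathcal E$, uniformly for $\tau_1m\le t\le\tau_2m$,*
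$$\frac{\mathcal L(\mathcal W_t)+\mathcal L(\mathcal W_{t+1})}2=\frac{y^2}4\Big(1-\frac1{\hat\mu(t/m)^2}\Big)+o(1).$$

*Proof of Theorem 2.* On the diagonal $u=v$, the map $T_\mu$ acts by $u\mapsto(1+\mu)u-u^3$. Adding and subtracting the two equations for a positive two-cycle $u_-\ne u_+$ gives
$$u_+u_-=1,\qquad u_+^2+u_-^2=1+\mu,\qquad (u_+-u_-)^2=\mu-1. \tag{7}$$
At either point of the cycle, the Jacobian of $T_\mu^2$ has eigenvectors $(1,1)$ and $(1,-1)$. By (7), its eigenvalues are
$$\prod_\pm(1+\mu-3u_\pm^2)=9-2(1+\mu)^2,\qquad \prod_\pm(1-\mu+u_\pm^2)=3-2\mu.$$
Both lie in $(-1,1)$. So $T_\mu^2$ is a contraction near these points, uniformly for $\mu$ in a compact subinterval of $(1,\sqrt5-1)$. Fix such a subinterval containing $[\hat\mu(\tau_2),\mu]$ in its interior.

By Lemma 5(c), we may restart near this cycle or its negative. Let $d_t$ be the distance from $z_t$ to the corresponding cycle point for the parameter $\mu_t$. While $\mu_t$ stays in the subinterval, (6) gives $d_{t+2}\le(1-c)d_t+C\rho$. Hence $d_t\le Ce^{-ct}+C\rho$.

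On the cycle, $E^2u^2=E^2v^2=(u_+-u_-)^2=\mu_t-1$. The last claim of Lemma 4 therefore gives
$$m\,\eta y\,(\kappa_{1,t}-\kappa_{1,t+1})=\frac{\eta^2y^3E_t^2v_t^2}{\mu_t^2}+O(\rho)=\eta^2y^3\,\frac{\mu_t-1}{\mu_t^2}+O(d_t+\rho).$$
The same final expression holds for $\kappa_{2,t}$. So $\kappa_{1,t}-\kappa_{2,t}=o(1)$ for $t\le\tau_2m$, and $\mu_t=\eta y\kappa_{1,t}+o(1)$.

The display is thus an Euler scheme, with step $1/m$, for $\hat\mu'=-\eta^2y^3(\hat\mu-1)/\hat\mu^2$. This is the equation solved by $\hat\mu$. Gronwall's inequality gives $\mu_t=\hat\mu(t/m)+o(1)$, so $\mu_t$ does stay in the subinterval. Finally, $\mathcal L=y^2E^2/(2\mu_t^2)$, and (7) gives $\sum_\pm(u_\pm^2-\mu)^2=\mu^2-1$. ∎

## 4 Networks with multiple bottlenecks

In case (II), let $\mathbf f^*$ be the balanced solution with $f_b^*=\sqrt{L_b}\,\big(y/\sqrt{L_1\cdots L_B}\big)^{1/B}$.

**Theorem 3 (Slow training with $B-1$ bottlenecks).** *For every $B\ge2$, all depths $L_b\ge2$, and every $y>0$, there is $\delta>0$ with the following property. If $1<\mu<1+\delta$, then w.h.p. on the event $\{\|\mathbf f_0-\mathbf f^*\|<\delta\}$, the weights converge to a global minimum and (5) holds for all $\varepsilon$ below a positive constant. The probability of this event has a positive limit.*

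*Proof of Theorem 3.* Take $\vartheta_b=L_b/\mu$. Then $\mu(\vartheta)=1$ and $\mathbf f^*\in\mathcal F_\vartheta$. For small $\delta$, a regular initialization in the event is $(K,\delta_0)$-critical, with $K=\max(3,L_1,\dots,L_B)$. Lemma 3 gives convergence, a bound on $\mathbf f_t$, and the upper bounds in (5). Lemma 1 gives the lower bounds. The last claim holds because $\mathbf f_0$ is asymptotically Gaussian. ∎

**Remark 3.** The oscillation is kept bounded by the cubic term of the two-step update (11). Its coefficient is
$$a_*=\frac{8(B-1)(5B-4)}{3B^2y^2}.$$
This vanishes for $B=1$, the network without a bottleneck, which catapults instead.

## 5 Conclusion and discussion

Above $\eta_c$, widening the wide layers of a linear BNN slows training in proportion to their width. The multilinear model oscillates forever, while the finite network converges after $\Theta(m)$ steps of non-negligible loss.

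Our results concern one training example, and we make no claim outside the stated initialization events. With one bottleneck, the lower bound covers all of $1<\mu<2$, but the upper bound is proved only for $\mu<\mu_*$. Closing this gap and treating general datasets remain open.

# Appendix

## A Proof of Lemma 1

Within distance $\sigma\sqrt m$ of $\mathcal W_0$, we have $\Theta_b=L_bI+O(\sigma)$. Since $\mu>1$, (2) and (3) show that, for small $\sigma$ and $\varepsilon_0$, every iterate in this ball with $\|\mathbf f_t\|\le K$ satisfies
$$|e_t|\le\varepsilon_0\ \Longrightarrow\ |e_{t+1}|\ge(1+c)|e_t|. \tag{8}$$
As $e_t\ne0$, this rules out convergence to a global minimum in the open ball.

Let $N$ count the times $t<t_\sigma$ with $|e_t|>\varepsilon_0$. By (8), each run of consecutive times before $t_\sigma$ with $|e_t|\le\varepsilon_0$ is finite and contributes at most $C$ to $\sum|e_t|$. So $N=\infty$ if $t_\sigma=\infty$. Otherwise, $\sum_{t<t_\sigma}|e_t|\le C(1+N)$.

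A single step can move the weights by order one, but the steps nearly cancel. Put $R_t=J_t^\top\mathbf\Theta_t^{-1}$. Before time $t_\sigma$, (1) and (2) give
$$\mathcal W_{t+1}-\mathcal W_t=R_t(\mathbf f_{t+1}-\mathbf f_t)+O(\rho e_t^2),\qquad \|R_t\|\le C,\qquad \|R_t-R_{t-1}\|\le C\rho|e_{t-1}|.$$
Sum by parts and use that $\mathbf f_t$ is bounded:
$$\sigma\sqrt m<\|\mathcal W_{t_\sigma}-\mathcal W_0\|\le C+C\rho\sum_{t<t_\sigma}|e_t|\le C+C\rho(1+N).$$
Hence $N\ge c\sigma m$. ∎

## B Proof of Lemma 2

One step of $T_\mu$ gives
$$S'=S(1+E^2)-2E(E+\mu),\qquad E'=E\big(1-2S+E(E+\mu)\big). \tag{9}$$
Substituting $S=s+\mu E/s$ yields the identity behind [8, 9]:
$$sS'-\mu E'-s^2=E^2(s-2)(s^2-\mu^2)/s.$$
The concave quadratic $a\mapsto aS'-\mu E'-a^2$ is nonnegative at $a=\mu$, and its larger root is $s'$. So $s'\le s$ when $\mu<s<2$, with strict inequality if $E\ne0$. By continuity, $s'\le s$ also when $s=\mu$.

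If $\Delta_t\le4\delta$, then $S_t\le4$ and $|E_t|\le6$. If $\Delta_t\le3\delta$, Lipschitz continuity also gives $\Delta_{t+1}\le\Delta_t+C\sigma'|E_t|\le4\delta$, for small $\sigma'$.

Consider a step with $\delta\le\Delta_t\le3\delta$, so that $1+\delta\le s_t\le2-\delta$. There are $\epsilon_1,c_1>0$, depending only on $\delta$, such that for small $\sigma'$:

- If $|E_t|\le\epsilon_1$, then $|E_{t+1}|\ge(1+\delta)|E_t|$, by (9).
- If $|E_t|\ge\epsilon_1$, then $\Delta_{t+1}\le\Delta_t-c_1$, by strict monotonicity and compactness.

Set $\beta=\min(c_1,\delta)/6$ and $\Psi=\Delta-\beta|E|$, and take $C\sigma'\le\beta\delta$. In both cases $\Psi_{t+1}\le\Psi_t$. A step with $\Delta_t\le\delta$ ends with $\Psi_{t+1}\le\Delta_{t+1}\le2\delta$. By induction, $\Psi_t\le2\delta$ and $\Delta_t\le2\delta+6\beta\le3\delta$ for all $t\le t_*$. ∎

## C Proof of Lemma 3

We use the notation $\phi,\Pi,k$ of Lemma 7, with $G=g$ and the level set $\{g=y\}$. Write
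$$n=\nabla g,\qquad H=D^2g,\qquad \theta=n^\top Hn/\Lambda,\qquad \omega=D^3g[n,n,n],\qquad \nu=\|k\|.$$
Then $k=2(Hn-\theta n)$. A dot denotes differentiation along the flow $\phi$. We have
$$\dot n=Hn/\Lambda,\qquad \dot\Lambda=2\theta,\qquad \dot\theta=(\nu^2/2+\omega)/\Lambda^2.$$
Fix a small $\delta_1>0$. In the first four steps, $Z$ is a $(K+1,\delta_1)$-critical point with $g(Z)=y$.

**Step 1: comparison with the multilinear model.** The matrix $U=\mathbf\Theta^{-1/2}J$ has orthonormal rows. Let $\tilde q(\zeta)=q(\mathbf\Theta^{1/2}\zeta)$, with $\mathbf\Theta$ frozen at the point considered. By (1) and the chain rule, the derivatives of $g$ equal those of $\tilde q$ at $\zeta=\mathbf\Theta^{-1/2}\mathbf f$, composed with $U$, up to $O(\rho)$.

If $\Theta_b=\vartheta_bI$ and $\mathbf f\in\mathcal F_\vartheta$, the ray through $\zeta$ is a gradient line of $\tilde q$. Since $\tilde q$ is homogeneous of degree $B$, the following values hold at $Z$ up to $O(\delta_1+\rho)$:
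$$\eta\Lambda=2,\qquad \theta=\frac{(B-1)\Lambda}{By},\qquad \omega=\frac{(B-1)(B-2)\Lambda^3}{B^2y^2},\qquad \nu^2=0. \tag{10}$$
To the same accuracy, each block contributes $\Lambda/B$ to $\Lambda$.

**Step 2: $\nu\ge c\rho$.** Let $V$ be the first or last weight matrix of block 1, viewed as a direction in weight space, and put $\Lambda_V=\|\nabla_Vg\|^2$. Homogeneity in $V$ gives $\langle n,V\rangle=y$ and $\langle\nabla\Lambda,V\rangle=2(\Lambda-\Lambda_V)$. Therefore
$$\langle k,V\rangle=2(\Lambda-\Lambda_V-\theta y)=2(\Lambda/B-\Lambda_V)+O(\delta_1+\rho).$$
For one of the two choices of $V$, $\Lambda_V$ is at most half the contribution of block 1. For that choice, $\langle k,V\rangle\ge c$. Since $V$ has bounded rank, $\|V\|\le C\sqrt m$, and the claim follows.

**Step 3: $\|\dot k\|\le C(\|k\|+\rho)$ in a fixed neighborhood of $Z$.** In case (I), $D^3g=O(\rho)$. Hence $\dot k=Hk/\Lambda-2\dot\theta n+O(\rho)$ and $\dot\theta=O(\|k\|^2+\rho)$, which gives the claim.

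In case (II), $\tilde q$ is a multiple of $\zeta_1\cdots\zeta_B$. Its vector $k$ has entries $2\tilde q^2\zeta_b^{-1}(a-\zeta_b^{-2})$, with $a$ independent of $b$. So its norm is at least a constant times the distance to the rays on which all $|\zeta_b|$ agree. These rays are gradient lines on which $k=0$. Thus $\dot k$ vanishes on them, and it is at most a constant times the same distance. Step 1 transfers this bound to $g$.

By Steps 2 and 3, Lemma 7 applies at $Z$.

**Step 4: two steps of the residual.** Let $\mathcal W_t=\phi_e(Z)$ with $|e|\le\delta_1$, so that $e_t=e$. Taylor's formula gives
$$e_{t+1}=e-\eta e\,\Lambda(\mathcal W_t)+\tfrac12\eta^2e^2(\theta\Lambda)(\mathcal W_t)-\tfrac16\eta^3e^3\omega(\mathcal W_t)+O(e^4).$$
Expanding along $\phi$ turns this into $\alpha_1e+\alpha_2e^2+\alpha_3e^3+O(e^4)$, with coefficients evaluated at $Z$:
$$\alpha_1=1-\eta\Lambda,\qquad \alpha_2=\eta\theta\big(\tfrac12\eta\Lambda-2\big),\qquad \alpha_3=\eta^2\theta^2+\eta\dot\theta\big(\tfrac12\eta\Lambda-1\big)-\tfrac16\eta^3\omega.$$
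By Lemma 7, passing from $Z$ to $\Pi(\mathcal W_{t+1})$ changes $\alpha_1$ by $O(e^2\nu^2)$, and changes $\alpha_2,\alpha_3$ by $O(e^2)$. Hence
$$e_{t+2}/e=\alpha_1^2+\alpha_1\alpha_2(1+\alpha_1)e+\big(\alpha_1\alpha_3+2\alpha_1\alpha_2^2+\alpha_1^3\alpha_3\big)e^2+O(\nu^2e^2+|e|^3).$$
At the values (10), we have $\alpha_1=-1$ and $2(\alpha_2^2+\alpha_3)=4\eta^2\theta^2-\eta^3\omega/3=a_*>0$, the constant of Remark 3.

Put $Z_t=\Pi(\mathcal W_t)$ and $h_t=\eta\Lambda(Z_t)-2$, so that $\alpha_1=-1-h_t$. For small $\delta_1$ we obtain
$$e_{t+2}=e_t\big(1+a_th_t-a_t'e_t^2\big),\qquad 1\le a_t\le3,\qquad a_*/2\le a_t'\le2a_*. \tag{11}$$
The factor in parentheses lies in $[\frac12,2]$. Lemma 7 and Step 2 also give
$$c\,e_t^2/m\le h_t-h_{t+1}\le Ce_t^2,\qquad \|Z_{t+1}-Z_t\|\le C\sqrt m\,(h_t-h_{t+1}). \tag{12}$$

**Step 5: induction.** Take $\delta_0$ much smaller than $\delta_1$. Initially $|e_0|$, $|e_1|$, $|h_0|$ and $\|Z_0-\mathcal W_0\|$ are at most $C\delta$. Suppose that $Z_j$ is $(K+1,\delta_1)$-critical and $|e_j|\le\delta_1$ for all $j\le t$.

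By (12), $h_j\le C\delta$. So (11) gives $|e_{j+2}|\le|e_j|$ whenever $e_j^2$ exceeds a fixed multiple of $\delta$, and $|e_{j+2}|\le2|e_j|$ always. Thus $e_j^2\le C\delta$ for $j\le t+1$.

Once $h_j\le-\sqrt\delta$, (11) gives $|e_{j+2}|\le(1-\sqrt\delta)|e_j|$. From then on, the $e_j^2$ sum to at most $C\sqrt\delta$. Therefore $|h_{t+1}|\le C\sqrt\delta$, and (12) gives
$$\sum_{j\le t}\|Z_{j+1}-Z_j\|\le C\sqrt{\delta m}.$$
So $Z_{t+1}\in\mathcal R_{K+1}$, and its kernels are within $C\sqrt\delta$ of $\vartheta_bI$. At $Z_{t+1}$ we then have $q(\mathbf f)=y$ and $\eta\Lambda_\vartheta(\mathbf f)\le2+C\sqrt\delta$. The equality case of (3) and compactness give $\operatorname{dist}(\mathbf f,\mathcal F_\vartheta)\le\delta_1$ when $\delta_0$ is small. This closes the induction.

Summing (12) gives $\sum e_t^2\le Cm$. The path $(Z_t)$ has finite length and $\|\mathcal W_t-Z_t\|\le C|e_t|\to0$. So the weights converge, and all the stated bounds follow. ∎

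## D Proof of Lemma 4

Fix a block and drop its index. Let $w$ be its weights divided by $\sqrt m$, and let $G(w)=w^{(L)}\cdots w^{(1)}=\rho f$. Then $\Lambda_G=\Theta$, and gradient descent reads $w_{t+1}=w_t-\rho\xi_t\nabla G(w_t)$.

Let $Z_t$ be the projection of $w_t$ to $\{G=0\}$ along gradient lines, and define
$$\kappa_t=\Lambda_G(Z_t),\qquad \nu_t=\|k(Z_t)\|,\qquad \ell_t=\sum_{j<t}\|Z_{j+1}-Z_j\|.$$
We prove by induction that $\ell_t\le10$ and $\kappa_t\ge L/3$ in both blocks. Given these bounds and $\|z_t\|\le3$, both $f$ and $\xi_t$ are bounded. Hence $\|w_t-Z_t\|=O(\rho)$. It follows that $\Theta=\kappa_t+O(\rho)$, that $\mathcal W_t\in\mathcal R_{14}$, and that $\|\mathcal W_t-\mathcal W_0\|\le C\sqrt m$.

Let $V$ be the direction formed by the first and last layers of $Z_t$, so that $\|V\|\le5+\ell_t$. By homogeneity, at $Z_t$,
$$\langle\nabla G,V\rangle=2G=0,\qquad \langle\nabla\Lambda_G,V\rangle=4\kappa_t-2\|\nabla_{w^{(1)}}G\|^2-2\|\nabla_{w^{(L)}}G\|^2\ge2\kappa_t.$$
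Thus $\nu_t\ge2\kappa_t/(5+\ell_t)\ge c$. The derivatives of $G$ are bounded near $Z_t$, so Lemma 7 applies and gives
$$\kappa_t-\kappa_{t+1}=\frac{\xi_t^2\nu_t^2}{4m}\big(1+O(\rho)\big),\qquad \ell_{t+1}-\ell_t=\frac{\xi_t^2\nu_t}{4m}\big(1+O(\rho)\big).$$
The first identity is the claimed decrement. Together they give $\kappa_t-\kappa_{t+1}\ge\kappa_t(\ell_{t+1}-\ell_t)/(5+\ell_t)$. Hence $\kappa_t(5+\ell_t)$ does not increase.

Suppose $\mu_{t+1}\ge1$. Then $\kappa_{1,t+1}\kappa_{2,t+1}\ge L_1L_2/\mu^2$. Both factors are nonincreasing and $\mu^2<3$, so each is at least $\max(L,\kappa_0)/3$ for its block. Thus $5+\ell_{t+1}\le15$, which closes the induction.

For $L=2$ we have $\Lambda_G=\|w\|^2$. Then $k(Z_t)=2Z_t$ and $\nu_t^2=4\kappa_t$, which gives the last claim. ∎

## E Technical lemmas

**Lemma 5 ([8, Theorem 1] and [9, Proposition 1]).** *For almost every starting point in the ellipsoid (4), the orbit of $T_\mu$ behaves as follows.*

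(a) *If $0<\mu<1$, it converges to a point with $E=0$.*

(b) *If $1<\mu<2$, then $\Delta_t\to0$.*

(c) *If $r=1$ and $1<\mu<\sqrt5-1$, it converges to the diagonal two-cycle (7) or to its negative.*

Part (b) is stated in [9] for $r=1$. It extends to every $r$ because $T_\mu$ multiplies $u\pm v$ by $1\mp E$. The pair $(\|u+v\|,\|u-v\|)$ therefore evolves in the same way for all $r$.

**Lemma 6.**

(a) *For $0<\mu<1$, the limit in Lemma 5(a) has $S<1$ for almost every starting point.*

(b) *Let $1<\bar\mu<\frac{3\sqrt3}2-1$. There is a compact interval $P\subset(0,1)$ that $\psi_\mu$ maps into its interior for every $\mu\in[1,\bar\mu]$. For $1<\mu\le\bar\mu$, almost every orbit in (4) has a limit point with $\Delta=0$ and $p$ in the interior of $P$.*

(c) *For each $\beta>0$ there is $j_0$ such that every $p\in P$ satisfies $|\psi_1^j(p)-\frac12|<\beta$ for some $j\le j_0$.*

*Proof.* Both $E_t$ and $u_t+v_t$ are nonzero polynomials in the starting point, so we may assume that they never vanish.

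(a) If the limit has $S>1$, then (9) contradicts $E_t\to0$. Suppose it has $S=1$. Since $0<\mu<1$, both $u_t+v_t$ and $u_t-v_t$ have nonzero limits. So both products $\prod(1\pm E_t)$ converge to nonzero limits, and hence $\sum E_t^2$ and $\sum E_t$ converge. Also $s_t$ decreases to $1$, by Appendix B. For large $t$, (9) gives
$$|E_{t+1}/E_t|=2s_t-1+(2/s_t-1)\mu E_t-E_t^2\ \ge\ 1+\mu E_t-E_t^2.$$
The product of these ratios stays away from zero, which again contradicts $E_t\to0$.

(b) Take $P=[p_-,p_+]$, where
$$\tfrac4{27}(1+\bar\mu)^2<p_+<1,\qquad 0<p_-<\min\{\tfrac14,\ 4p_+(1-p_+)^2\}.$$
The map $\psi_\mu$ sends $[0,\frac43]$ into $[0,p_+)$. It is unimodal on $[0,1]$, it at least doubles points of $(0,p_-]$, and $\psi_\mu(p_+)>p_-$. This proves the first claim.

By Lemma 5(b), the limit set $\Omega$ of the orbit lies in $\{\Delta=0\}$, where $p\le\frac43$. Since $T_\mu\Omega=\Omega$, we have $p<p_+$ on $\Omega$. Moreover $\Omega\ne\{0\}$, because $u+v$ is expanded near the origin. Some iterate of a nonzero point of $\Omega$ then has $p$ in the interior of $P$.

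(c) By (7), $\psi_1$ has no two-cycle in $P$. Coppel's theorem [17] states that every orbit of a continuous self-map of a compact interval without two-cycles converges to a fixed point. The only fixed point in $P$ is $\frac12$, and compactness gives $j_0$. ∎

For the last lemma, let $G$ be a smooth function on a Euclidean space, and put $\Lambda_G=\|\nabla G\|^2$. Let $k$ be the component of $\nabla\Lambda_G$ orthogonal to $\nabla G$. Let $\phi_\tau$ be the flow of $\nabla G/\Lambda_G$, so that $G(\phi_\tau w)=G(w)+\tau$. The map $\Pi(w)=\phi_{G(Z)-G(w)}(w)$ projects along gradient lines to the level set through a given point $Z$.

**Lemma 7 (One gradient step).** *Suppose that the derivatives of $G$ of orders $1$ to $4$ are bounded by $A$ on the unit ball around $Z$, and that $\Lambda_G(Z)\ge1/A$. Put $\nu=\|k(Z)\|$. Suppose also that*
$$\Big\|\frac{d}{d\tau}k(\phi_\tau Z)\Big\|\le A\big(\|k(\phi_\tau Z)\|+\nu\big)\qquad\text{for }|\tau|\le1/A.$$
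*Let $w=\phi_\tau Z$ and $Z'=\Pi(w-\gamma\nabla G(w))$. If $\epsilon=|\tau|+|\gamma|$ is small enough, then*
$$\|Z'-Z\|=\tfrac14\gamma^2\nu\,\big(1+O(\epsilon)\big),\qquad \Lambda_G(Z)-\Lambda_G(Z')=\tfrac14\gamma^2\nu^2\,\big(1+O(\epsilon)\big).$$
*All constants depend only on $A$.*

*Proof.* Let $\Gamma$ be the unit-speed gradient line with $\Gamma(0)=w$. Its curvature vector is $\Gamma''=k/(2\Lambda_G)$. By Gronwall's inequality, $k=k(Z)+O(\epsilon\nu)$ on the part of $\Gamma$ within arc length $O(\epsilon)$ of $Z$.

Put $\ell=-\gamma\|\nabla G(w)\|$. The new point is $w'=\Gamma(0)+\ell\,\Gamma'(0)$, so
$$w'-\Gamma(\ell)=-\int_0^\ell(\ell-a)\,\Gamma''(a)\,da=-\tfrac14\gamma^2\big(k(Z)+O(\epsilon\nu)\big).$$
We have $\Pi(\Gamma(\ell))=Z$, and $D\Pi(Z)$ is the orthogonal projection onto $\nabla G(Z)^\perp$. The variational equations of the flow bound $D^2\Pi$ near $Z$ in terms of $A$ alone. Hence
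$$Z'-Z=-\tfrac14\gamma^2\big(k(Z)+O(\epsilon\nu)\big),$$
which is the first claim.

Since $G(Z')=G(Z)$, we have $\langle\nabla G(Z),Z'-Z\rangle=O(\|Z'-Z\|^2)$. Therefore $\Lambda_G(Z')-\Lambda_G(Z)=\langle k(Z),Z'-Z\rangle+O(\|Z'-Z\|^2)$, which gives the second claim. ∎
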